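\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\vt}{\vartheta}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bA}{\bar A}

\title{Posterior clustering under Beta-GOS priors with constant parameters: a variational formula and robust recovery of well-separated states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard exchangeable mixture models report more and more components as the sample grows when their kernel is misspecified. We show that the non-exchangeable Beta-GOS prior with constant Beta parameters behaves differently. Consider a bounded continuous kernel vanishing at infinity, and any stationary ergodic data satisfying an integrability condition. Then the posterior number of clusters has exponential tails, uniformly in the sample size, and it is governed by a penalized likelihood rate. When this rate is maximized at a unique number of states $d$, the posterior has exactly $d$ clusters of linear size, and all other clusters lie in an initial stretch of stochastically bounded length. The same holds in the normal model with unknown common variance, for data with finite variance and finite entropy rate. If the data are emitted by $k$ hidden states with arbitrary stationary ergodic dynamics, then $d=k$, provided that the states are sufficiently well separated and that the misspecification of the kernel is below an explicit tolerance. The prior is fixed and the likelihood is not tempered. In the normal location model this robustness fails, already for $k=1$, for every non-trivial exchangeable species sampling prior with discrete directing measure, and also for the default Beta-GOS. The main tool is a factorization of the Beta-GOS partition law that is accurate up to factors not depending on the sample size.

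\medskip\noindent
AMS CLASSIFICATION: Primary 62G20; secondary 62F15, 62M09, 60G57
\end{abstract}

\section{Introduction}

Bayesian nonparametric mixtures are often fitted in order to learn how many groups a data set contains. The latent parameters $\mu_1,\mu_2,\dots$ of the observations are modeled as a species sampling sequence \citep{Pit96}, and their ties define the clusters. For observations that come in a natural order, \citet{ACBLG} proposed the non-exchangeable Beta-GOS process, a member of the class of \citet{BCL10}. Given independent variables $W_n\sim\Be(\alpha_n,\beta_n)$, its predictive rule is
\begin{equation}\label{eq:rule}
P\{\mu_{n+1}\in\cdot\mid \mu_1,\dots,\mu_n,W\}=\sum_{j=1}^n p_{n,j}\,\delta_{\mu_j}+r_nG_0,
\end{equation}
where $p_{n,j}=(1-W_j)W_{j+1}\cdots W_n$, $r_n=W_1\cdots W_n$, and $G_0$ is non-atomic. They offered this prior as a robust substitute for Dirichlet process mixtures, and for hidden Markov models with an unknown number of states. Their evidence for this use is empirical, while their theorems concern the prior. They also named the choice of the Beta parameters as the main obstacle to applications. This raises two questions. Does the Beta-GOS posterior learn the number of states, and for which parameters?

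For exchangeable priors the first question has been studied in depth. Dirichlet and Pitman--Yor mixtures with fixed parameters are inconsistent for the number of components \citep{MH14}; see \citet{Asc26} for the growth rate of the number of clusters. Consistency can be restored by a prior on the number of components \citep{Nob94,GHN21} or, for some kernels, on the concentration parameter \citep{ALRZ23}. \citet{GR14} treat the order of a hidden Markov model. These consistency results assume a correct kernel. \citet{CCB21} proved that the posterior number of components of a finite mixture model diverges, under mild conditions, however slight the misspecification. The remedies include coarsening the posterior \citep{MD19} and making the atoms repel each other \citep{PRD12,BACG23}. The closest consistency theorem that we know is due to \citet{LH24}. It concerns i.i.d.\ data and a separate selection criterion, applied to fitted mixtures, that tolerates a given discrepancy in each component.

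In this paper we determine the large-sample clustering of the Beta-GOS posterior when $\alpha_n=a$ and $\beta_n=b$. At first sight this prior is ill suited to recurrent states, because the sequence $(\mu_n)$ is eventually constant. That same feature makes the posterior robust. Keeping $d$ clusters in use costs a factor $\lambda_d$ per observation, with $\lambda_d$ decreasing to zero. The prior therefore imposes a penalty that is linear in $n$, which is also the order of the likelihood gain produced by a misspecified kernel. Under standard regularity conditions, and for arbitrary stationary ergodic data, we prove that the number of persistent clusters lies between the smallest and the largest maximizer of the resulting penalized rate. We then show that the maximizer is the true number of states, when these are well separated and the misspecification is below an explicit tolerance. No Markov or mixing assumption is needed.

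Several ingredients have precedents. The recursion behind \eqref{eq:rule} is the jump rule of a generalized Fleming--Viot process, and the process $Q_d$ of Section~\ref{sec:prior} is a discrete-time version of the product-type $h$-transform of \citet{Hen13}. Describing a misspecified posterior through a likelihood rate goes back to \citet{Berk66}; see \citet{Sha09} and \citet{MMN22} for dependent data. Our use of subadditivity and compactification follows \citet{Ler92}. The new ingredients are a bounded distortion inequality for the Beta-GOS weights, of the type familiar for Gibbs measures \citep{Bow75}, a comparison of posterior weights that is uniform in $n$, and a lower bound on the cost of splitting a state that is uniform over all state sequences.

Section~\ref{sec:process} fixes the notation, and Section~\ref{sec:prior} gives the factorization of the prior. Section~\ref{sec:model} contains the main theorem. In Section~\ref{sec:states} we apply it to hidden states and compare with other priors. Section~\ref{sec:last} discusses consequences and limitations. All proofs are in the Appendix.

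\section{The Beta-GOS process with constant parameters.}\label{sec:process}

Unless stated otherwise, $W_1,W_2,\dots$ are i.i.d.\ $\Be(a,b)$, with $a,b>0$ fixed. Write $[d]=\{1,\dots,d\}$ and $(a)^{(j)}=a(a+1)\cdots(a+j-1)$. Set
\begin{equation}\label{eq:const}
m_s=E[W_1^s],\qquad c_d=E[W_1^{d-1}(1-W_1)],\qquad
\lambda_d=m_d+dc_d=\frac{(a)^{(d-1)}(a+d-1+db)}{(a+b)^{(d)}} .
\end{equation}
Thus $\lambda_d$ is the probability of at most one success in $d$ trials with success probability $1-W_1$. We have $1=\lambda_1>\lambda_2>\cdots$, and $\lambda_d$ is of order $d^{-b}$. We also need
\[
\rho_d=\inf_{s\ge1}\,(m_{d-1+s}/c_d)^{1/s},
\]
which is smaller than one because $m_s\to0$.

The values $\mu_1,\dots,\mu_n$ partition $[n]$ into $K=K_n$ blocks. It is convenient to order the blocks $B_1,\dots,B_K$ by their \emph{last} elements $\ell_d=\max B_d$, so that
\[
n=\ell_1>\ell_2>\dots>\ell_K\ge1 .
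\]
For $d>K$ put $B_d=\emptyset$ and $\ell_d=0$. Let $\theta_d$ be the value of $\mu_t$ on $B_d$. Given the partition, the atoms $\theta_d$ are i.i.d.\ from $G_0$.

We code the partition by the word $x=x_1\cdots x_n$, where $x_t=d$ if $t\in B_d$. The words that arise are exactly the concatenations
\begin{equation}\label{eq:code}
x=x^{(K)}\,K\;\cdots\;x^{(2)}\,2\;\,x^{(1)}\,1,
\end{equation}
where $x^{(d)}$ is an arbitrary, possibly empty, word over $[d]$. We call $(\ell_{d+1},\ell_d]$ the $d$-th \emph{stretch}. It is the set of times $t$ at which $\mu_t,\dots,\mu_n$ take exactly $d$ distinct values.

\section{Clustering behavior of the prior.}\label{sec:prior}

Data with recurrent states push the posterior towards partitions of exponentially small prior probability. We therefore need estimates that hold for every partition. For any word $x$ of length $n$, put $u_t=u_t(x)=\sum_{j\le t:\,x_j=x_t}p_{t,j}$ and
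\[
A_d(x)=E\Big[r_n^{d-1}\prod_{t=1}^n u_t\Big],\qquad
\bA_d(x)=E\Big[r_n^{d-1}\prod_{t=1}^n (u_t+r_t)\Big].
\]
Both equal one for the empty word.

\begin{proposition}\label{prop:prior}
Let $\Pr(x)$ be the prior probability of the partition coded by \eqref{eq:code}.
\begin{itemize}
\item[(a)] For each $d$ there is $C_d<\infty$ such that $A_d(x)\le\bA_d(x)\le C_dA_d(x)$ for all words $x$, of any length.
\item[(b)] For every partition,
\[
\prod_{d=1}^K m_{d-1}A_d(x^{(d)})\le \Pr(x)\le\prod_{d=1}^K m_{d-1}\bA_d(x^{(d)}).
\]
\item[(c)] Fix $D\ge1$, the times $\ell_1,\dots,\ell_{D+1}$, and the letters after time $\ell_{D+1}$. The total probability of the partitions with these features is at most
\[
C\,\lambda_{D+1}^{\ell_{D+1}}\prod_{d\le K\wedge D}A_d(x^{(d)}),
\]
where $C$ depends only on $a,b,D$.
\end{itemize}
\end{proposition}

To interpret the result, define for $x\in[d]^n$
\[
Q_d(x)=\lambda_d^{-n}E\Big[r_n^{d-1}\prod_{t=1}^n(u_t+r_t/d)\Big].
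\]
The sum of $u_t+r_t/d$ over $x_t\in[d]$ is $W_t+d(1-W_t)$. Hence $Q_d$ is the law of a sequence with values in $[d]$, which can be generated as follows. Start from uniform weights on $[d]$. At each step, with probability $m_d/\lambda_d$ draw a state from the current weights and take $W\sim\Be(a+d,b)$. Otherwise draw a uniform state and take $W\sim\Be(a+d-1,b+1)$. Then multiply all weights by $W$ and add $1-W$ to the weight of the state drawn. This sequence is self-reinforcing, but it keeps returning to all $d$ states.

Since $A_d(x)\le\lambda_d^nQ_d(x)\le\bA_d(x)$, the Beta-GOS is, up to one bounded factor per stretch, a concatenation of the processes $Q_K,\dots,Q_1$. Each step spent in $Q_d$ costs a factor $\lambda_d$.

\section{The Beta-GOS hierarchical model}\label{sec:model}

\subsection{The model and the assumptions.}

The fitted model is
\begin{equation}\label{eq:model}
Y_t\mid\mu,\tau\ \stackrel{ind}{\sim}\ f(\cdot\mid\mu_t,\tau),\qquad
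(\mu_t)\sim\text{Beta-GOS}(a,b,G_0),\qquad \tau\sim H .
\end{equation}
Here $f(\cdot\mid\theta,\tau)$, for $\theta\in\Theta$ and $\tau\in\cT$, is a probability density with respect to a $\sigma$-finite measure. The parameter $\tau$ is shared by all clusters and is independent of $(\mu_t)$; the set $\cT$ may be a single point. We assume that $G_0$ and $H$ have full support. Write $\Pi_n$ for the posterior given $Y_{1:n}=(Y_1,\dots,Y_n)$, and $\cM_n$ for the marginal likelihood.

The data need not follow \eqref{eq:model}. We assume that $(Y_t)$ is stationary and ergodic, and that one of the following conditions holds.
\begin{itemize}
\item[(R)] $\Theta$ and $\cT$ are locally compact separable metric spaces, and $f$ is bounded. For each $y$, the map $(\theta,\tau)\mapsto f(y\mid\theta,\tau)$ is continuous and vanishes at infinity. The supremum of $|\log f(Y_1\mid\theta,\tau)|$ over each compact subset of $\Theta\times\cT$ is integrable.
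\item[(N)] $f(\cdot\mid\theta,\tau)$ is the $N(\theta,\tau^2)$ density, with $\Theta=\mathbb R$ and $\cT=(0,\infty)$. Moreover $E[Y_1^2]<\infty$, each $Y_{1:n}$ has a density $g_n$, and the entropy rate $h=-\lim n^{-1}E\log g_n(Y_{1:n})$ is finite.
\end{itemize}
For data with finite variance, (R) covers normal location and location-scale kernels with scale bounded away from zero. Condition (N) covers the specification of \citet{ACBLG}, with normal $G_0$ and an inverse gamma prior on $\tau^2$.

\subsection{Clustering behavior of the posterior.}

For $\vt=(\theta_1,\dots,\theta_d,\tau)\in\Theta^d\times\cT$, define
\begin{equation}\label{eq:Lambda}
\Lambda_d(\vt)=\log\lambda_d+\lim_{n\to\infty}\frac1n\,E\log\sum_{x\in[d]^n}Q_d(x)\prod_{t=1}^nf(Y_t\mid\theta_{x_t},\tau).
\end{equation}
This is the log-likelihood rate of a model with $d$ hidden states, plus the penalty $\log\lambda_d$. The limit exists; see \eqref{eq:fekete}. Put
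\[
\Lambda_d^*=\sup_\vt\Lambda_d(\vt),\qquad \Lambda^*=\sup_d\Lambda_d^*,\qquad \cD=\{d:\Lambda_d^*=\Lambda^*\}.
\]

\begin{theorem}\label{thm:main}
Let $(Y_t)$ be stationary and ergodic, and assume {\rm(R)} or {\rm(N)}. Then $\Lambda^*$ is finite, and $\cD$ is finite and non-empty. Let $d_-=\min\cD$ and $d_+=\max\cD$. There are a constant $\kappa>0$ and a finite random variable $C$ such that, almost surely, the following hold.
\begin{itemize}
\item[(a)] $n^{-1}\log\cM_n\to\Lambda^*$.
\item[(b)] For all $n,t\ge1$,
\[
\Pi_n\{K_n\ge d_++t\}\le\Pi_n\{\ell_{d_++1}\ge t\}\le Ce^{-\kappa t}.
\]
\item[(c)] For all $n\ge1$, $\ \Pi_n\{|B_j|\ge\kappa n\text{ for all }j\le d_-\}\ge1-Ce^{-\kappa n}$.
\item[(d)] If $\cD=\{d\}$, then for every $\epsilon>0$,
\[
\Pi_n\{K_n\ge d,\ \Lambda_d(\theta_1,\dots,\theta_d,\tau)>\Lambda^*-\epsilon\}\to1
\]
exponentially fast.
\end{itemize}
\end{theorem}

By (b), the posterior number of clusters never diverges, whatever the size of the misspecification. When $\cD=\{d\}$, there are exactly $d$ clusters of linear size, and the others are confined to the first few observations. These short-lived clusters are counted by $K_n$, so we do not claim that $K_n$ converges to $d$. What converges to $d$ is the number of distinct values among $\mu_{t_n},\dots,\mu_n$, for any $t_n\to\infty$ with $t_n=o(n)$.

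The following bounds help to locate $\cD$:
\begin{equation}\label{eq:bounds}
\begin{gathered}
\log c_d+E\log\sum_{j\le d}f(Y_1\mid\theta_j,\tau)\le\Lambda_d(\vt)\le\log\lambda_d+E\log\max_{j\le d}f(Y_1\mid\theta_j,\tau),\\
\Lambda_d(\vt)\le\log\lambda_d-h .
\end{gathered}
\end{equation}
The first line holds because $Q_d$ is a probability and $\lambda_d^nQ_d(x)\ge c_d^n$. The second is Gibbs' inequality, and it holds whenever the data have a finite entropy rate $h$.

\section{Recovering the number of hidden states}\label{sec:states}

\subsection{Robust consistency.}

Suppose now that $(Z_t,Y_t)$ is stationary and ergodic, where the unobserved state $Z_t$ takes values in $[k]$ and $\pi=\min_jP\{Z_1=j\}>0$. This includes i.i.d.\ mixtures, stationary ergodic hidden Markov and semi-Markov models, and state sequences with long memory.

Choose reference parameters $\vt^0=(\theta^0_1,\dots,\theta^0_k,\tau^0)$, and write $f^0_t=f(Y_t\mid\theta^0_{Z_t},\tau^0)$. We measure the misspecification of the kernel by the Kullback--Leibler rate
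\[
\delta=\liminf_{n\to\infty}\frac1n\,E\,\mathrm{KL}\Big(\mathcal L(Y_{1:n}\mid Z_{1:n})\,\Big\|\,\bigotimes_{t=1}^nf(\cdot\mid\theta^0_{Z_t},\tau^0)\Big).
\]
If the emissions are conditionally independent, with a law that depends only on the current state, $\delta$ is the average divergence of the true emission laws from the kernel. Dependent noise is also allowed.

To measure the overlap of the states, choose a Borel partition $\Theta_1,\dots,\Theta_k$ of $\Theta$, for instance the Voronoi cells of the $\theta_j^0$, and set
\[
\chi_t=\frac{\sup\{f(Y_t\mid\theta,\tau):\theta\notin\Theta_{Z_t},\ \tau\in\cT\}}{f_t^0},\qquad \xi=E\log(1+\chi_1).
\]
Finally, define the \emph{tolerance}
\[
\delta_k=-\log\{\rho_k(2-\rho_k)\}>0 .
\]

\begin{theorem}\label{thm:robust}
\begin{itemize}
\item[(a)] Let $k=1$, and assume {\rm(R)} or {\rm(N)}. Then $\lambda_{d_+}\ge e^{-\delta}$. In particular, $\cD=\{1\}$ if $\delta<-\log\lambda_2$.
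\item[(b)] Let $k\ge2$, and assume {\rm(R)} and $\delta<\delta_k$. There is $\xi_0>0$, depending only on $a,b,k,\pi,\delta$, such that $\xi\le\xi_0$ implies $\cD=\{k\}$. In that case, almost surely, the posterior probability that each $\Theta_j$ contains exactly one of $\theta_1,\dots,\theta_k$ tends to one.
\end{itemize}
\end{theorem}

The dynamics of $(Z_t)$ enter neither $\delta_k$ nor $\xi_0$. They may be far from those of $Q_k$, so one might expect the posterior to add states in order to fit them better. Lemma~\ref{lem:split} shows that duplicating a state loses at least $\delta_k$ per observation, for every state sequence. Since $\rho_k\le(a+k-1)/b$, the tolerance tends to infinity with $b$. Any finite amount of misspecification is thus covered by a suitable $b$, with a separation requirement that depends on $b$.

In the normal model the overlap condition becomes a condition on distances.

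\begin{corollary}\label{cor:normal}
Fit \eqref{eq:model} with the $N(\theta,\tau^2)$ kernel and $\cT=(0,\infty)$. Let $(Z_t,\zeta_t)$ be stationary and ergodic, with $Z_t\in[k]$, $k\ge2$, $\pi>0$ and $E[\zeta_1^2]<\infty$. Suppose that, for some $\sigma>0$,
\[
\liminf_n n^{-1}E\,\mathrm{KL}\big(\mathcal L(\zeta_{1:n}\mid Z_{1:n})\,\|\,N(0,\sigma^2)^{\otimes n}\big)<\delta_k .
\]
For each $\alpha>0$ there is $\Delta_0$ with the following property. If $Y_t=\theta^0_{Z_t}+\zeta_t$ and $\min_{i\neq j}|\theta^0_i-\theta^0_j|\ge\Delta_0$, then Theorem~\ref{thm:main} holds with $\cD=\{k\}$. Moreover, almost surely, the posterior probability that $\mu_t$ lies outside the Voronoi cell of $\theta^0_{Z_t}$ for at least $\alpha n$ indices $t\le n$ tends to zero.
\end{corollary}

\subsection{Two examples.}

Take $(a,b)=(3,1)$, the values used by \citet{ACBLG} for array CGH data, and the normal kernel with unknown variance. Then $-\log\lambda_2=-\log0.9>0.105$. The divergence of a Laplace law from the normal law with the same mean and variance is less than $0.073$. For i.i.d.\ Laplace data the posterior therefore has one persistent cluster. Laplace data are one of the examples with which \citet{CCB21} illustrate the divergence of exchangeable mixtures.

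Next, let the data be i.i.d.\ from an equal mixture of two Laplace laws with unit variance, whose centers are at distance $\Delta\ge4$. Take $(a,b)=(1,3)$, so that $c_2=3/20$ and $\lambda_3=1/5$. Let $h_N$ be the entropy of $N(0,1)$. By Fano's inequality, the conditional entropy of $Z_1$ given $Y_1$ is below $0.14$. Hence $h\ge h_N+\log2-0.213$, and \eqref{eq:bounds} gives, for $d\ge3$,
\[
\Lambda_d^*\le\log0.1+0.213-h_N<\log0.15-h_N\le\Lambda_2^* .
\]
If $\tau=1$ is known, then $\Lambda_1^*=-h_N-\Delta^2/8$, and so $\cD=\{2\}$ for all $\Delta\ge4$. If $\tau$ is unknown, then $\Lambda_1^*=-h_N-\frac12\log(1+\Delta^2/4)$, and $\cD=\{2\}$ for all $\Delta\ge14$.

\subsection{Comparison with exchangeable priors and with the default Beta-GOS.}

The next result shows that the usual priors have no positive tolerance, even for a single state.

\begin{proposition}\label{prop:neg}
Use the $N(\theta,1)$ kernel and a non-atomic $G_0$ with support $\mathbb R$. Let the data be i.i.d.\ $N(0,\sigma^2)$, with any $\sigma>1$. Let the prior of $(\mu_t)$ be either of the following.
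\begin{itemize}
\item[(i)] An exchangeable sequence directed by $G=\sum_jw_j\delta_{\theta_j}$, where $\sum_jw_j=1$, the atoms are i.i.d.\ from $G_0$ and independent of the weights, and $P\{\mu_1\ne\mu_2\}>0$.
\item[(ii)] The Beta-GOS with $\alpha_n=n+\alpha_0-1$ and $\beta_n=1$, where $\alpha_0>0$.
\end{itemize}
Then $\liminf_n\Pi_{2n}\{\mu_{n+1}=\dots=\mu_{2n}\}=0$ almost surely.
\end{proposition}

Case (i) includes Dirichlet and Pitman--Yor processes, with or without hyper-priors on the law of the weights, and mixtures of finite mixtures. With constant Beta parameters, the same posterior probability tends to one whenever $\frac12(\sigma^2-1)-\log\sigma<-\log\lambda_2$. Giving up exchangeability in the prior is thus useful even when the data are i.i.d.

\section{Concluding remarks.}\label{sec:last}

Our results give the Beta parameters a frequentist meaning: through $\lambda_d$ and $\delta_k$, they set the misfit per observation that is accepted before another persistent cluster is opened. They also separate the two specifications of \citet{ACBLG}. The default one, case (ii) of Proposition~\ref{prop:neg}, is not robust for counting states, whereas the constant one is.

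Robustness has a price. By Theorem~\ref{thm:robust}(a), a true mixture that is close enough to a single kernel is reported as one cluster, so some separation condition is unavoidable. Also, if $d_+\ge2$ and the entropy rate is finite, Theorem~\ref{thm:main}(a) and \eqref{eq:bounds} show that the predictive log-loss exceeds the entropy rate by at least $-\log\lambda_{d_+}$ per observation.

Several questions remain open. The constant $\xi_0$ is not explicit, and our value of $\delta_k$ is small when $b$ is small. We do not know whether every finite mixture, however much its components overlap, is recovered for some $(a,b)$. Non-stationary data and hyper-priors on $(a,b)$ are not covered.

\appendix

\section{Appendix: Proofs of the results on the prior}

\subsection{Elementary bounds}

Let $x$ have length $n$. Since $1-W_t\le u_t\le1-r_t$ and $A_d\le\lambda_d^nQ_d$,
\begin{equation}\label{eq:crude}
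c_d^n\le A_d(x)\le\bA_d(x)\le m_{d-1}^n\le 1,\qquad \sum_{x\in[d]^n}A_d(x)\le\lambda_d^n .
\end{equation}
Cut a word after position $s$. For $t>s$, let $u_t'$ and $r_t'$ be computed from the second piece and from $W_{s+1},W_{s+2},\dots$ alone. Because $r_t'=r_t+\sum_{j\le s}p_{t,j}$,
\begin{equation}\label{eq:cut}
u_t'\le u_t\le u_t+r_t\le u_t'+r_t' .
\end{equation}
By independence of the $W_t$, it follows that
\begin{equation}\label{eq:mult}
A_d(xy)\ge A_d(x)A_d(y),\qquad \bA_d(xy)\le\bA_d(x)\bA_d(y).
\end{equation}
Finally, let $\tilde E$ be expectation under the law of $W$ tilted by $r_n^{d-1}\prod_t(u_t+r_t)$. For $s\ge1$,
\[
\bA_{d+1}(x)/\bA_d(x)=\tilde E[r_n]\le(\tilde E[r_n^s])^{1/s}\le(m_{d-1+s}/c_d)^{n/s}.
\]
Hence $\rho_d>0$ and
\begin{equation}\label{eq:holder}
\bA_{d+1}(x)\le\rho_d^n\,\bA_d(x).
\end{equation}

\subsection{Proof of Proposition \ref{prop:prior}}

\emph{Proof of (a).} Write $c=c_d$ and $\rho=\rho_d$. Let $R_n$ be the maximum of $\bA_d/A_d$ over words of length at most $n$. By \eqref{eq:crude}, $R_n\le c^{-n}$. We derive a renewal inequality that improves this exponential rate.

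Fix $T\ge1$, and choose $\epsilon\in(0,1)$ with $Tc^{-T}P\{W_1>1-\epsilon\}\le1/2$. For a word of length $n\ge T$,
\[
\prod_{t\le n}(u_t+r_t)=\prod_{t\le T}(u_t+r_t)\prod_{t>T}u_t+\sum_{i=T}^{n-1}\ r_{i+1}\prod_{t\le i}(u_t+r_t)\prod_{t>i+1}u_t .
\]
Multiply by $r_n^{d-1}$ and take expectations.

Consider the first term. On the event $\{\max_{t\le T}W_t\le1-\epsilon\}$ we have $u_t+r_t\le1\le u_t/\epsilon$ for $t\le T$, so this event contributes at most $\epsilon^{-T}A_d(x)$. By \eqref{eq:cut} and \eqref{eq:mult}, its complement contributes at most
\[
TP\{W_1>1-\epsilon\}\,\bA_d(x_{T+1:n})\le TP\{W_1>1-\epsilon\}\,R_nc^{-T}A_d(x)\le\tfrac12R_nA_d(x).
\]
For words shorter than $T$, the same two estimates bound all of $\bA_d(x)$.

By \eqref{eq:cut}, \eqref{eq:holder} and \eqref{eq:mult}, the term with index $i$ contributes at most
\begin{align*}
\bA_{d+1}(x_{1:i})\,\bA_d(x_{i+2:n})&\le\rho^iR_iR_{n-1-i}\,A_d(x_{1:i})A_d(x_{i+2:n})\\
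&\le c^{-1}\rho^iR_iR_{n-1-i}\,A_d(x).
\end{align*}
Since $R_n$ is non-decreasing, we obtain, with $b_T=2\epsilon^{-T}$,
\begin{equation}\label{eq:renewal}
R_n\le b_T+\frac2c\sum_{i=T}^{n-1}\rho^iR_iR_{n-1-i}\qquad\text{for all }n\ge0,\ T\ge1.
\end{equation}

Suppose that $R_n\le B\sigma^n$ for all $n$, with $\sigma\ge1$, and put $\sigma'=\max(1,\sigma\sqrt\rho)$. Choose $T$ such that $2c^{-1}B\sum_{i\ge T}\rho^{i/2}\le1/2$. If $R_j\le2b_T\sigma'^j$ for all $j<n$, then \eqref{eq:renewal} gives
\[
R_n\le b_T+2b_T\sigma'^n\cdot\frac{2B}c\sum_{i\ge T}(\rho\sigma/\sigma')^i\le2b_T\sigma'^n .
\]
By induction, $R_n\le2b_T\sigma'^n$ for all $n$. Starting from $\sigma=1/c$, finitely many repetitions lead to $\sigma=1$. \qed

\medskip
We record a consequence of (a). If $x$ and $x'$ differ only at position $t$, then \eqref{eq:crude} and \eqref{eq:mult} give
\begin{equation}\label{eq:lip}
A_d(x')\le\bA_d(x_{1:t-1})\bA_d(x_{t+1:n})\le C_d'\,A_d(x),\qquad C_d'=C_d^2/c_d .
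\end{equation}

\emph{Proof of (b).} Condition on $W$. By \eqref{eq:rule}, a block $\{t_1<\dots<t_q\}$ contributes the factor
\[
r_{t_1-1}\prod_{i<q}u_{t_i}\frac{r_{t_{i+1}-1}}{r_{t_i}} .
\]
This is $\prod_{i<q}u_{t_i}$ times the product of $W_t$ over all $t<t_q$ outside the block. If $t$ is in the $d$-th stretch, exactly $d-1$ blocks do not contain $t$ and end after $t$. Therefore
\begin{equation}\label{eq:exact}
\Pr(x)=E\prod_{d=1}^K\Big(\prod_{\ell_{d+1}<t\le\ell_d}W_t^{d-1}\prod_{\ell_{d+1}<t<\ell_d}u_t\Big).
\end{equation}
Apply \eqref{eq:cut} at the start of each stretch, and use independence. \qed

\medskip
\emph{Proof of (c).} If $\ell_{D+1}=0$, use (a) and (b). Otherwise let $s=\ell_{D+1}$. Applying \eqref{eq:cut} in \eqref{eq:exact} only to the stretches $D,\dots,1$ gives
\[
\Pr(x)\le\Pr(x_{1:s}\,D\cdots2\,1)\prod_{d\le D}\bA_d(x^{(d)}).
\]
As $x_{1:s}$ varies, the words $x_{1:s}\,D\cdots2\,1$ code distinct partitions of $[s+D]$. In each of them $s,\dots,s+D$ lie in different blocks. By (a), it suffices to show that
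\[
P\{\mu_s,\dots,\mu_{s+D}\text{ are distinct}\}\le\lambda_{D+1}^{s-1}.
\]
Rule \eqref{eq:rule} can be realized as follows. Given $W$, each index $i$ scans $t=i-1,i-2,\dots,1$ and stops at $t$ with probability $1-W_t$, all decisions being independent. It copies $\mu_t$ if it stops at $t$, and draws from $G_0$ if it never stops. Follow backwards the $D+1$ chains of copies that start at $s,\dots,s+D$. For the values to be distinct, the chains must never merge. If they have not merged before reaching a time $t<s$, each stops at $t$ independently with probability $1-W_t$, and at most one may do so. Averaging over the independent $W_t$ gives a factor $\lambda_{D+1}$ for each $t<s$. \qed

\subsection{The cost of splitting a state}

\begin{lemma}\label{lem:split}
Let $d>k$, and let $\phi:[d]\to[k]$ be onto. For every $z\in[k]^n$,
\[
\sum_{x\in[d]^n:\ \phi(x_t)=z_t\ \forall t}A_d(x)\le2C_k\,e^{-n\delta_k}A_k(z).
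\]
\end{lemma}

\begin{proof}
Put $d_j=|\phi^{-1}(j)|$, $u_t=u_t(z)$ and $v_t=(1-W_t)/(u_t+r_t)\in(0,1)$. Whatever the admissible earlier letters,
\[
\sum_{x_t\in\phi^{-1}(z_t)}u_t(x)=u_t+(d_{z_t}-1)(1-W_t)\le(u_t+r_t)(1+v_t)^{d_{z_t}-1}.
\]
Sum over $x_n,\dots,x_1$ in this order. Since $\sum_j(d_j-1)=d-k$, the left side of the claim is at most
\begin{equation}\label{eq:split}
E\Big[r_n^{k-1}\prod_t(u_t+r_t)\prod_{j=1}^k\Gamma_j^{d_j-1}\Big],\qquad \Gamma_j=r_n\prod_{t:\,z_t=j}(1+v_t).
\end{equation}

Fix $j$, and let $q_t=r_t+\sum_{i\le t:\,z_i=j}p_{t,i}$, so that $q_0=1$ and $q_t\le1$. If $z_t\ne j$ then $q_t=W_tq_{t-1}$. If $z_t=j$ then $(1-v_t)q_t=W_tq_{t-1}$. Hence
\[
\prod_{t:\,z_t=j}(1-v_t)=r_n/q_n\ge r_n .
\]
Let $\varrho=r_n^{1/n}$ and $\bar v=n^{-1}\sum_{t:\,z_t=j}v_t$. The inequality between arithmetic and geometric means gives first $1-\bar v\ge\varrho$, and then
\[
\Gamma_j\le\varrho^n(1+\bar v)^n\le\{\varrho(2-\varrho)\}^n\le1 .
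\]
Moreover $\varrho(2-\varrho)\le\rho_k(2-\rho_k)\max(1,\varrho/\rho_k)$. As some $d_j$ is at least two,
\[
\prod_j\Gamma_j^{d_j-1}\le e^{-n\delta_k}(1+\rho_k^{-n}r_n).
\]
So \eqref{eq:split} is at most $e^{-n\delta_k}\{\bA_k(z)+\rho_k^{-n}\bA_{k+1}(z)\}$. Now apply \eqref{eq:holder} and Proposition~\ref{prop:prior}(a).
\end{proof}

\section{Appendix: Proofs of the results on the posterior}

\subsection{The likelihood of a stretch}

For $0\le s\le t$, define
\[
L_d(s,t;\vt)=\sum_{x\in[d]^{t-s}}A_d(x)\prod_{i=1}^{t-s}f(Y_{s+i}\mid\theta_{x_i},\tau).
\]
By \eqref{eq:mult} and Proposition~\ref{prop:prior}(a), for $s\le t\le t'$,
\begin{equation}\label{eq:quasi}
L_d(s,t)L_d(t,t')\le L_d(s,t')\le C_d^2L_d(s,t)L_d(t,t').
\end{equation}
Also $A_d\le\lambda_d^nQ_d\le C_dA_d$. By Fekete's lemma, the limit in \eqref{eq:Lambda} exists, and for every $N\ge1$,
\begin{equation}\label{eq:fekete}
\frac1NE\log L_d(0,N;\vt)\le\Lambda_d(\vt)\le\frac1NE\log L_d(0,N;\vt)+\frac{2\log C_d}N .
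\end{equation}

Until Section~\ref{app:normal} we assume (R). Rescaling the dominating measure, we may suppose that $f\le1$. Then $\Lambda_d^*\le\log\lambda_d\to-\infty$ and $\Lambda_1^*>-\infty$. Hence $\Lambda^*$ is finite, and $\cD$ is finite and non-empty.

Add a point at infinity to each of $\Theta$ and $\cT$ that is not compact, and extend $f$ by zero. Let $S_d$ be the resulting compactification of $\Theta^d\times\cT$. The definitions above, and \eqref{eq:quasi}--\eqref{eq:fekete}, extend to $S_d$. Define the gap
\[
\gamma_d(\vt)=\min\{\Lambda^*-\Lambda_d(\vt),\,1\}.
\]

\begin{lemma}\label{lem:ulln}
Fix $d$. The function $\gamma_d$ is continuous and non-negative on $S_d$. Almost surely there is a finite non-decreasing sequence $\omega_t=o(t)$ such that, for all $0\le s\le t$,
\begin{align}
\log L_d(s,t;\vt)&\le(t-s)\{\Lambda^*-\gamma_d(\vt)\}+\omega_t&&\text{for all }\vt\in S_d,\label{eq:up}\\
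\log L_d(0,t;\vt)&\ge t\{\Lambda^*-\gamma_d(\vt)\}-\omega_t&&\text{whenever }\gamma_d(\vt)\le1/2.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
Let $S_d'$ be the open set on which $\tau$ and at least one $\theta_j$ are finite. For every $j$,
\[
0\ge\log L_d(0,N;\vt)\ge N\log c_d+\sum_{t\le N}\log f(Y_t\mid\theta_j,\tau).
\]
Thus $|\log L_d(0,N;\cdot)|$ has an integrable supremum on every compact $\cK\subset S_d'$, and $E\log L_d(0,N;\cdot)$ is continuous on $S'_d$. By Fatou's lemma it tends to $-\infty$ at the other points of $S_d$, where $L_d(0,N)=0$. By \eqref{eq:fekete}, $\Lambda_d$ is continuous from $S_d$ to $[-\infty,0]$. Since $\Theta^d\times\cT$ is dense in $S_d$, the first claim follows.

Next we show that, almost surely, for compact $\cK\subset S_d'$,
\begin{equation}\label{eq:ulln}
\sup_{\vt\in\cK}|\log L_d(0,n;\vt)-n\Lambda_d(\vt)|=o(n).
\end{equation}
Cut $(0,n]$ into blocks of length $N$, apply \eqref{eq:quasi}, and average over the $N$ possible offsets. The incomplete blocks at the two ends contribute $o(n)$, by stationarity and integrability. Hence, uniformly on $\cK$,
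\[
\Big|\log L_d(0,n)-\frac1N\sum_{i=0}^{n-N}\log L_d(i,i+N)\Big|\le\frac{2n\log C_d}N+o(n).
\]
Apply the ergodic theorem in the separable Banach space $C(\cK)$, use \eqref{eq:fekete}, and let $N\to\infty$. This proves \eqref{eq:ulln}. Taking $\cK=\{\gamma_d\le1/2\}$ gives \eqref{eq:low}.

For rational $\eta\in(0,1)$, define $L_d^\eta$ and $\Lambda_d^\eta$ with $f\vee\eta$ in place of $f$. For them, the proof of continuity and of \eqref{eq:ulln} works on all of $S_d$. By \eqref{eq:quasi}, uniformly in $s\le t$ and $\vt\in S_d$,
\begin{equation}\label{eq:eta}
\log L_d^\eta(s,t;\vt)\le\log L_d^\eta(0,t;\vt)-\log L_d^\eta(0,s;\vt)\le(t-s)\Lambda_d^\eta(\vt)+o(t).
\end{equation}
By monotone convergence and \eqref{eq:fekete}, $\Lambda_d^\eta\downarrow\Lambda_d$ as $\eta\downarrow0$. By Dini's theorem, $\Lambda_d^\eta\vee(\Lambda^*-1)$ converges uniformly to $\Lambda^*-\gamma_d$. Since $L_d\le L_d^\eta$, this proves \eqref{eq:up}.
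\end{proof}

\subsection{Proof of Theorem \ref{thm:main} under (R)}

We have $\cM_n=\sum_x\Pr(x)\int\prod_tf(Y_t\mid\theta_{x_t},\tau)$, where the integral is over $\tau\sim H$ and i.i.d.\ atoms from $G_0$. The \emph{weight} of an event is its contribution to this expression, so its posterior probability is its weight divided by $\cM_n$. The functions $L_d$ and $\gamma_d$ are always evaluated at $(\theta_1,\dots,\theta_d,\tau)$.

Fix $D$ with $\log\lambda_{D+1}\le\Lambda^*-1$, so that $\cD\subset[D]$. Take one sequence $\omega_t$ that serves for all $d\le D$. Put
\[
\gamma=\min\Big\{1,\ \min_{d\notin\cD}(\Lambda^*-\Lambda_d^*)\Big\}>0 .
\]

\emph{Proof of (a) and (d).} Take $d\in\cD$, and keep only the partitions with $K=d$ and $\ell_j=n-j+1$ for $j\le d$. By Proposition~\ref{prop:prior}(b), $\cM_n$ is at least a positive constant times
\[
\int L_d(0,n-d)\prod_{j\le d}f(Y_{n-j+1}\mid\theta_j,\tau).
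\]
Restrict the integral to a non-empty, relatively compact, open subset of $\Theta^d\times\cT$ on which $\gamma_d<\epsilon\le1/2$. This set has positive prior mass, and the last product is $e^{-o(n)}$ uniformly on it. By \eqref{eq:low}, and since $\epsilon$ is arbitrary,
\begin{equation}\label{eq:den}
\cM_n\ge e^{n\Lambda^*-o(n)} .
\end{equation}

Now fix $\ell_1,\dots,\ell_{D+1}$ and $(\theta_1,\dots,\theta_D,\tau)$. Bound $f$ by one at the times $\ell_d$ and at all times up to $\ell_{D+1}$. By Proposition~\ref{prop:prior}(c) and \eqref{eq:up}, the sum over the corresponding partitions is at most
\begin{equation}\label{eq:num}
C\lambda_{D+1}^{\ell_{D+1}}\prod_{d\le K\wedge D}L_d(\ell_{d+1},\ell_d-1)\le e^{n\Lambda^*-J+o(n)},\qquad
J=\ell_{D+1}+\sum_{d\le K\wedge D}(\ell_d-\ell_{d+1})\gamma_d .
\end{equation}
The $o(n)$ term is uniform, and there are at most $(n+1)^D$ choices of the times. With \eqref{eq:den}, this proves (a). It also shows that, for every $\epsilon>0$,
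\begin{equation}\label{eq:J}
\Pi_n\{J\ge\epsilon n\}\le e^{-\epsilon n+o(n)} .
\end{equation}
If $\cD=\{d\}$, then $J\ge n\min(\gamma,\epsilon)$ outside the event in (d). This proves (d).

\medskip
\emph{Proof of (b).} The errors of size $o(n)$ in \eqref{eq:J} are too large for fixed $t$. We avoid them by comparing partitions that differ only near the origin.

Let $\beta=\gamma/(2D)$, and let $\hat d$ be the largest $d\le K\wedge D$ with $\gamma_d\le d\beta$. If there is no such $d$, then $J\ge\beta n$. Otherwise $\gamma_{\hat d}\le\gamma/2$, so $\hat d\in\cD$ and $\ell_{d_++1}\le\ell_{\hat d+1}$. We claim that, for $d\in\cD$ and $s\ge1$,
\begin{equation}\label{eq:surgery}
\Pi_n\{\hat d=d,\ \ell_{d+1}=s\}\le C(s+1)^De^{-\beta s+(D+1)\omega_s}.
\end{equation}
Here and below, constants do not depend on $n$ or $s$.

Fix $(\theta_1,\dots,\theta_d,\tau)$ with $\gamma_d\le d\beta$. Fix also $\ell_d=l>s$ and the final word $x_{l:n}$, and put
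\[
\Psi=\prod_{j<d}A_j(x^{(j)})\prod_{i=l}^nf(Y_i\mid\theta_{x_i},\tau).
\]
On $\{\hat d=d\}$ we have $\gamma_j\ge(d+1)\beta$ for $d<j\le K\wedge D$. Also $\log\lambda_{D+1}\le\Lambda^*-(d+1)\beta$. Apply Proposition~\ref{prop:prior}(c), and use \eqref{eq:up} for the stretches inside $[1,s]$. Sum over $x_{1:l-1}$, and integrate over the remaining atoms. The event in \eqref{eq:surgery} then contributes at most
\[
C(s+1)^D\exp\{s\Lambda^*-s(d+1)\beta+D\omega_s\}\,L_d(s,l-1)\,\Psi .
\]
Now consider the partitions with $K=d$ and the same $l$ and $x_{l:n}$. By Proposition~\ref{prop:prior}(b), \eqref{eq:quasi} and \eqref{eq:low}, they contribute at least a positive constant times
\[
L_d(0,l-1)\,\Psi\ge\exp\{s\Lambda^*-sd\beta-\omega_s\}\,L_d(s,l-1)\,\Psi .
\]
The common factor $L_d(s,l-1)\Psi$ carries all the dependence on $n$. Sum both contributions over $l$ and $x_{l:n}$, and integrate over $(\theta_1,\dots,\theta_d,\tau)$. The second total is at most $\cM_n$, which proves \eqref{eq:surgery}.

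For $t\le n$, \eqref{eq:J} and \eqref{eq:surgery} give
\[
\Pi_n\{\ell_{d_++1}\ge t\}\le e^{-\beta n+o(n)}+\sum_{s\ge t}e^{-\beta s+o(s)}\le Ce^{-\beta t/2},
\]
with a finite random $C$. For $t>n$ the event is empty. Finally, $K_n\le d_++\ell_{d_++1}$.

\medskip
\emph{Proof of (c).} By \eqref{eq:J}, we may assume that $J<\gamma n/2$. Then some $d\in\cD$ has $\ell_d-\ell_{d+1}\ge n/(2D)$. If $d=1$, then $d_-=1$ and $|B_1|\ge n/(2D)$. Let therefore $d\ge2$, and fix $j\le d$. It is enough to show that, for small $\epsilon>0$, the following event has exponentially small posterior probability: $\ell_d-\ell_{d+1}\ge n/(2D)$, and $j$ occurs at most $\epsilon n$ times in $x^{(d)}$.

In such a word, replace every $j$ by one fixed other letter of $[d]$. This map is at most $(e/\epsilon)^{\epsilon n}$ to one. Use \eqref{eq:lip} and $f\le1$ at each changed position, and then \eqref{eq:holder}. The part of $L_d(s,t)$ that comes from these words is at most
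\[
\Big(\frac{eC_d'}{\epsilon\eta}\Big)^{\epsilon n}C_{d-1}\,\rho_{d-1}^{t-s}\,\sup_{\vt\in S_{d-1}} L_{d-1}^\eta(s,t;\vt).
\]
Choose $\eta$ such that $\max\Lambda_{d-1}^\eta\le\Lambda^*-\frac12\log\rho_{d-1}$, and then choose $\epsilon$ small. By \eqref{eq:eta}, when $t\le n$ and $t-s\ge n/(2D)-1$, the last display is at most $e^{(t-s)\Lambda^*-\kappa'n+o(n)}$ for some $\kappa'>0$. Insert this bound for the $d$-th factor in \eqref{eq:num}, and divide by \eqref{eq:den}. \qed

\subsection{Proof of Theorem \ref{thm:main} under (N)}\label{app:normal}

If $H$ is conditioned on $[\tau_0,\infty)$, the normal model satisfies (R). The following lemma shows that, for small $\tau_0$, this conditioning leaves $\Lambda^*$ and $\cD$ unchanged. Together with \eqref{eq:den}, it also shows that $\Pi_n\{\tau<\tau_0\}\le Ce^{-n/2}$. Since only $t\le n$ matters in part (b), Theorem~\ref{thm:main} follows.

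\begin{lemma}\label{lem:tau}
Assume {\rm(N)}. Suppose that $h\ge h_0$, and that $\Lambda_d(\vt)\ge\Lambda_0$ for some $d$ and $\vt$. There is $\tau_0>0$, depending only on $a,b,h_0,\Lambda_0$, with the following properties. For all $d$, $\Lambda_d(\vt)\le\Lambda_0-1$ whenever $\tau<\tau_0$. Almost surely, the weight of $\{\tau<\tau_0\}$ is at most $e^{n(\Lambda_0-1)}$ for all large $n$.
\end{lemma}

\begin{proof}
Choose $D$ with $\frac12\log\lambda_{D+1}-h_0\le\Lambda_0-2$. For any $\theta_1,\dots,\theta_D$, let $v=E\min_j(Y_1-\theta_j)^2$. Apply Gibbs' inequality to the equal mixture of the laws $N(\theta_j,v)$. Since the entropy of $Y_1$ is at least $h$, we get $h_0\le\log D+h_N+\frac12\log v$. Hence $v\ge v_0$, where $v_0=D^{-2}e^{2(h_0-h_N)}$. Choose $\tau_0$ such that
\[
-\log\tau-v_0/(8\tau^2)\le\Lambda_0-2\qquad\text{for all }\tau<\tau_0 .
\]
The first claim follows from \eqref{eq:bounds}, using the first line for $d\le D$ and the second line for $d>D$.

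By Proposition~\ref{prop:prior}(c) and \eqref{eq:crude}, the event $\{\ell_{D+1}>n/2\}$ has prior probability at most $C(n+1)^D\lambda_{D+1}^{n/2}$. This number also bounds the expected ratio of its weight to $g_n(Y_{1:n})$. For a stationary ergodic sequence with densities, finite variance and finite entropy rate, $n^{-1}\log g_n(Y_{1:n})\to-h$ almost surely \citep{Bar85}. By Markov's inequality and the Borel--Cantelli lemma, the weight of this event is at most $e^{n(\Lambda_0-2)+o(n)}$.

On the complementary event, the $\mu_t$ with $n/2<t\le n$ take at most $D$ values. The empirical law of the corresponding $Y_t$ converges almost surely to the law of $Y_1$ in the quadratic Wasserstein distance. The latter law is at distance at least $\sqrt{v_0}$ from every law with at most $D$ atoms. So, for large $n$, $\sum_t(Y_t-\mu_t)^2\ge nv_0/4$ for all such $\mu$. For $\tau<\tau_0$, the likelihood is then at most $e^{n(\Lambda_0-2)}$.
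\end{proof}

\subsection{Proof of Theorem \ref{thm:robust} and Corollary \ref{cor:normal}}

\emph{Proof of Theorem \ref{thm:robust}(a).} The sum in \eqref{eq:Lambda} is a probability density in $Y_{1:n}$. By Gibbs' inequality, $\Lambda_d^*\le\log\lambda_d+E\log f_1^0+\delta$. Since $\Lambda_1(\vt^0)=E\log f_1^0$, every $d\in\cD$ satisfies $\log\lambda_d\ge-\delta$. \qed

\medskip
\emph{Proof of Theorem \ref{thm:robust}(b).} Fix $d$ and $\vt$, and define $\phi:[d]\to[k]$ by $\theta_i\in\Theta_{\phi(i)}$. For $x\in[d]^n$, let $I(x)=\{t\le n:\phi(x_t)\ne Z_t\}$. For every $M\ge1$,
\begin{equation}\label{eq:cross}
\prod_tf(Y_t\mid\theta_{x_t},\tau)\le M^{-|I(x)|}\prod_t(1+M\chi_t)\prod_{t\in I(x)}f_t^0\prod_{t\notin I(x)}f(Y_t\mid\theta_{x_t},\tau).
\end{equation}
Given $Z_{1:n}$, the last two products form a probability density in $Y_{1:n}$. Hence
\[
L_d(0,n;\vt)\le U_n\,q(Y_{1:n}\mid Z_{1:n})\prod_t(1+M\chi_t),\qquad U_n=\sum_{x\in[d]^n}A_d(x)M^{-|I(x)|},
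\]
where $q$ is a conditional probability density. On the other hand, $L_k(0,n;\vt^0)\ge A_k(Z_{1:n})\prod_tf_t^0$. By Gibbs' inequality, $E\log(q/\prod_tf_t^0)$ is at most the expected divergence in the definition of $\delta$. Also $\log(1+M\chi)\le M\log(1+\chi)$. Therefore
\begin{equation}\label{eq:diff}
\Lambda_d(\vt)-\Lambda_k(\vt^0)\le\delta+M\xi+\limsup_n\frac1nE\log\frac{U_n}{A_k(Z_{1:n})}.
\end{equation}

Suppose that $\phi$ is onto and $d>k$. Group the words $x$ by their images $z\in[k]^n$. Lemma~\ref{lem:split} and \eqref{eq:lip} give
\[
U_n\le2C_ke^{-n\delta_k}\sum_zA_k(z)M^{-\#\{t:\,z_t\ne Z_t\}}\le2C_ke^{-n\delta_k}(1+kC_k'/M)^nA_k(Z_{1:n}).
\]
So the last term of \eqref{eq:diff} is at most $-\delta_k+kC_k'/M$.

Suppose instead that $\phi$ omits a state $j$, as it must when $d<k$. By \eqref{eq:crude}, $U_n\le M^{-\#\{t\le n:\,Z_t=j\}}$ and $A_k(Z_{1:n})\ge c_k^n$. So the last term of \eqref{eq:diff} is at most $-\pi\log M-\log c_k$.

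Let $\epsilon=(\delta_k-\delta)/3$. Choose $M$ with $kC_k'/M\le\epsilon$ and $\pi\log M\ge\delta_k-\log c_k$, and put $\xi_0=\epsilon/M$. If $\xi\le\xi_0$, then $\Lambda_d(\vt)\le\Lambda_k(\vt^0)-\epsilon$, unless $d=k$ and $\phi$ is a bijection. Thus $\cD=\{k\}$, and the last assertion follows from Theorem~\ref{thm:main}(d). \qed

\medskip
\emph{Proof of Corollary \ref{cor:normal}.} Take $\tau^0=\sigma$. Then $f_t^0$ and $\delta$ do not depend on the centers. Since conditioning reduces entropy, (N) holds with $h\ge h_0=-E\log f_1^0-\delta$. By \eqref{eq:bounds}, $\Lambda_k(\vt^0)\ge\Lambda_0=\log c_k+E\log f_1^0$. Lemma~\ref{lem:tau} therefore lets us restrict to $\tau\ge\tau_0$, with $\tau_0\le\sigma$ not depending on the centers.

For $\tau\ge\tau_0$ we have $f(y\mid\theta,\tau)\le1/\max(\tau_0,|y-\theta|)$. Let $\Theta_j$ be the Voronoi cells, and let $\Delta$ be the least distance between the centers. Then
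\[
\chi_1\le\frac1{f_1^0\,\max(\tau_0,\ \Delta/2-|\zeta_1|)} .
\]
As $E[\zeta_1^2]<\infty$, dominated convergence gives $\xi\to0$ when $\Delta\to\infty$. Theorem~\ref{thm:robust}(b) then yields $\cD=\{k\}$.

By the argument of \eqref{eq:cross} and the ergodic theorem, the event that $\mu_t\notin\Theta_{Z_t}$ for at least $\alpha n$ indices has weight at most
\[
\exp\{n(-\log\tau_0-\alpha\log M+M\xi)+o(n)\}.
\]
Choose $M\ge1$ with $\alpha\log M\ge2-\log\tau_0-\Lambda_0$, and then $\Delta_0$ so large that $M\xi\le1$. This weight is exponentially smaller than $\cM_n\ge e^{n\Lambda_0-o(n)}$. \qed

\subsection{Proof of Proposition \ref{prop:neg}}

Let $\Lambda_0=E\log f(Y_1\mid0)$. The weight of $\{\mu_{n+1}=\dots=\mu_{2n}\}$ in $\cM_{2n}$ is at most
\[
\cM_n\max_\theta\prod_{n<t\le2n}f(Y_t\mid\theta)=\cM_ne^{n\Lambda_0+o(n)} .
\]
If its posterior probability had a positive lower limit, then $\log\cM_{2n}\le\log\cM_n+n\Lambda_0+o(n)$. This would give $\limsup_j2^{-j}\log\cM_{2^j}\le\Lambda_0$. It thus suffices to prove that $\liminf n^{-1}\log\cM_n>\Lambda_0$ almost surely.

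Write $f_G=\int f(\cdot\mid\theta)\,G(d\theta)$. For $w\in(0,1)$, let $G_{w,s}=w\delta_{(1-w)s}+(1-w)\delta_{-ws}$. A Taylor expansion gives
\[
E\log f_{G_{w,s}}(Y_1)=\Lambda_0+\tfrac12w(1-w)(\sigma^2-1)s^2+O(s^3),
\]
which exceeds $\Lambda_0$ for small $s>0$.

\emph{Case (i).} With positive probability some weight, say $w_1$, lies in $(0,1)$. Condition on the weights, and fix $s$ as above for $w=w_1$. Take $N$ with $w_2+\dots+w_N\ge(1-\epsilon)(1-w)$. With positive probability, $\theta_1$ is within $\epsilon$ of $(1-w)s$ and $\theta_2,\dots,\theta_N$ are within $\epsilon$ of $-ws$. On this event $E\log f_G(Y_1)\ge E\log f_{G_{w,s}}(Y_1)-O(\epsilon)$. Hence, for some $\Lambda'>\Lambda_0$, the set $\{G:E\log f_G(Y_1)>\Lambda'\}$ has positive prior probability. The law of large numbers, Fubini's theorem and Fatou's lemma give $e^{-n\Lambda'}\cM_n\to\infty$.

\emph{Case (ii).} Let $G=G_{1/2,s}$, with $s$ as above, and call its atoms $s_1,s_2$. Given the data, draw independent auxiliary labels $X_t\in\{1,2\}$, independent of $W$ and of the atoms $\theta_1,\theta_2$, with probabilities
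\[
\psi(i\mid Y_t)=\frac{f(Y_t\mid s_i)}{2f_G(Y_t)} .
\]
By symmetry, the $X_t$ are unconditionally i.i.d.\ uniform. Let $P_n$ be the prior probability, given $W$, of the partition induced by $X_{1:n}$. Each partition into at most two blocks comes from two label sequences, so
\[
\cM_n\ge\tfrac12E[V_n\mid Y_{1:n}],\qquad V_n=P_n\prod_{t\le n}\frac{f(Y_t\mid\theta_{X_t})}{\psi(X_t\mid Y_t)} .
\]
Almost surely $\sum_t(1-W_t)=\infty$ and $\sum_t(1-W_t)^2<\infty$. Hence $r_t\downarrow0$, and the series $\sum_j(1-W_j)(\mathbb I\{X_j=i\}-\frac12)$ converges. Since $p_{t,j}=r_t(1-W_j)/r_j$, Kronecker's lemma gives $\sum_{j\le t}p_{t,j}\mathbb I\{X_j=i\}\to1/2$ for $i=1,2$. Therefore $n^{-1}\log P_n\to-\log2$.

On the event that $|\theta_i-s_i|<\epsilon$ for $i=1,2$, which has positive probability, it follows that $\liminf n^{-1}\log V_n\ge E\log f_G(Y_1)-O(\epsilon)$. This exceeds $\Lambda_0$ for small $\epsilon$. Fubini's theorem and Fatou's lemma complete the proof. \qed

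\end{document}
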